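# A Short Proof of the $L^p$ Approximation Theorem for Sigma–Pi Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Luo and Shen proved that Sigma–Pi networks with an activation function $g\in L^p_{loc}(\mathbb R)$ are dense in $L^p(K)$ for every compact $K\subset\mathbb R^n$ exactly when $g$ is not a linear combination of the functions $t^k(\ln|t|)^j$, $k\ge0$, $0\le j<n$. We give a short, self-contained proof. If density fails, one nonzero moment of an annihilating function determines the form of $g$ on each half-line. Comparing one coefficient then shows that the same formula holds on both half-lines. The proof uses no distributions, mollifiers, category argument, or earlier theorem on networks.**

***Index Terms*—Activation function, Euler equation, $L^p$ density, Sigma–Pi network.**

## I. Introduction

A Sigma–Pi network with activation function $g:\mathbb R\to\mathbb R$ is a finite linear combination of *neurons*

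$$g\left(\prod_{i=1}^n\frac{x_i-\theta_i}{\lambda_i}\right),\qquad \theta_i\in\mathbb R,\quad\lambda_i\in\mathbb R\setminus\{0\}.\tag{1}$$

For a compact set $K\subset\mathbb R^n$, let $\Sigma(g,K)$ be the span of the neurons that belong to $L^p(K)$. Using the terminology of [1], we call $g$ an *$L^p$SP-function* if $\Sigma(g,K)$ is dense in $L^p(K)$ for every such $K$.

As reported in [1], the corresponding problem of uniform approximation with continuous $g$ was solved by Pinkus [2] and by Chen and Wu [3]. Luo and Shen [1] then characterized the $L^p$SP-functions in $L^p_{loc}(\mathbb R)$. Their proof is the only one known to us. It combines results of [2], two kinds of mollification, Baire's theorem in a space of test functions, and a density criterion in terms of distributional derivatives. It ends with a case analysis and asymptotic estimates for activation functions whose only irregularity is at the origin.

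The purpose of this paper is to prove the same theorem by elementary means. Apart from calculus and integration theory, we need only the Hahn–Banach theorem, the Weierstrass theorem, and the solution of linear differential equations with constant coefficients. Section II states the result and credits the ideas we borrow. Section III contains two lemmas, and Section IV completes the proof.

## II. Main Results

*Theorem 1 (Luo and Shen [1]):* Let $n\ge1$, $1\le p<\infty$, and $g\in L^p_{loc}(\mathbb R)$. Then $g$ is an $L^p$SP-function if and only if it does not agree almost everywhere (a.e.) on $\mathbb R$ with a function of the form

$$\sum_{j=0}^{n-1}\sum_{k=0}^{m}a_{jk}\,t^k(\ln|t|)^j,\qquad m\ge0,\quad a_{jk}\in\mathbb R.\tag{2}$$

This is the form (4) of [1], with $j$ shifted by one and the constant term absorbed. As in [1], the case $n=1$ gives a result for ordinary networks.

*Corollary 2:* For $g$ as above, the functions $g(w\cdot x-b)$, $w\in\mathbb R^n$, $b\in\mathbb R$, span a dense subspace of $L^p(K)$ for every compact $K\subset\mathbb R^n$ if and only if $g$ is not a.e. a polynomial.

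*Remark 3:* A neuron need not belong to $L^p(K)$. For example, if $g(t)=(t\ln^2t)^{-1/p}$ on $(0,1/2)$ and $g=0$ elsewhere, then $g\in L^p(\mathbb R)$, but

$$\int_{[0,1]^2}|g(x_1x_2)|^p\,dx=\int_0^1|g(t)|^p\,|\ln t|\,dt=\infty.$$

This explains the definition of $\Sigma(g,K)$. One could instead admit every network whose sum lies in $L^p(K)$. Theorem 1 covers that reading too, because the resulting space contains $\Sigma(g,K)$, and the two spaces coincide when $g$ has the form (2).

*Remark 4:* The use of an annihilating functional for networks goes back to Cybenko [4], and differentiation with respect to a weight at zero is used by Leshno *et al.* [5]. Fixing a nonzero moment before smoothing avoids Baire's theorem; for continuous functions of one variable, this is done by Bilokopytov and Xanthos [6, Theorem 2.1 and Lemma 2.2]. An Euler equation occurs in [1, Lemma 3], and our necessity proof uses the observation behind [1, (21)]. Lemma 2 below is the classical completeness of products of truncated powers.

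We add two simplifications. A single repeated primitive of $g$ does all the smoothing, so no approximation of $g$ is needed. More importantly, a comparison of coefficients in the scale parameter replaces the case analysis and the estimates [1, (23)–(30)].

## III. Some Notations and Lemmas

Write $\pi(x)=x_1\cdots x_n$, so that the neurons are the functions $g(\lambda\pi(x-\theta))$ with $\lambda\ne0$ and $\theta\in\mathbb R^n$. For almost every $(x_2,\dots,x_n)$, the argument of $g$ is a nonconstant affine function of $x_1$. Changing $g$ on a null set therefore changes each neuron only on a null set, and we may take $g$ to be Borel measurable.

Let $q$ be the exponent conjugate to $p$. We say that $h\in L^q(K)\subset L^1(K)$ *annihilates* $\Sigma(g,K)$ if $\int_Kuh\,dx=0$ for all $u\in\Sigma(g,K)$. By the Hahn–Banach theorem, $\Sigma(g,K)$ fails to be dense exactly when some nonzero $h$ annihilates it.

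We use the usual multi-index notation $x^\alpha$, $|\alpha|$, $D^\alpha$. For an integer $k\ge0$, put

$$S_k(t)=t^k\operatorname{sgn}t,\qquad\text{so that}\qquad S_k(st)=S_k(s)S_k(t).$$

*Lemma 1:* Let $g\in L^p_{loc}(\mathbb R)$, and suppose that a nonzero $h\in L^q(K)$ annihilates $\Sigma(g,K)$. Then $g$ has the form (2) a.e. on each of $(0,\infty)$ and $(-\infty,0)$, possibly with different coefficients.

*Proof:* Polynomials are dense in $L^p(K)$, so there is a multi-index $\alpha$ with $\int_Kx^\alpha h\,dx\ne0$. Put $r=|\alpha|$ and, for $t\ne0$,

$$f(t)=\int_0^1\frac{(1-s)^r}{r!}\,g(st)\,ds=t^{-r-1}\int_0^t\frac{(t-u)^r}{r!}\,g(u)\,du.$$

The last integral is an $(r+1)$-fold primitive of $g$. Hence

$$f\in C^r(\mathbb R\setminus\{0\}),\qquad g=(t^{r+1}f)^{(r+1)}\quad\text{a.e.}\tag{3}$$

Choose $\delta>0$ such that $|y_ix_i|\le1/2$ for all $i$, all $x\in K$, and all $y\in(-\delta,\delta)^n$. For these $x$ and $y$,

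$$w_y(x):=\prod_{i=1}^n(1+y_ix_i)\in[2^{-n},2^n].$$

If $t\ne0$ and all $y_i\ne0$, then $g(tw_y(x))$ is a neuron. Integrating first in $x_1$ shows that it lies in $L^p(K)$: on $K$, its argument is bounded and is affine in $x_1$ with slope of modulus at least $2^{1-n}|ty_1|$. Thus $\int_Kg(tw_y(x))h(x)\,dx=0$. Replace $t$ by $st$, multiply by $(1-s)^r/r!$, and integrate over $0<s<1$ to get

$$\int_Kf(tw_y(x))\,h(x)\,dx=0.\tag{4}$$

Fubini's theorem applies because $\int_0^1|g(s\tau)|\,ds=\tau^{-1}\int_0^\tau|g(u)|\,du$ is bounded for $\tau$ in any compact subset of $\mathbb R\setminus\{0\}$.

Fix $t\ne0$. By continuity, (4) holds for all $y\in(-\delta,\delta)^n$. By (3), we may apply $D_y^\alpha$ under the integral sign. At $y=0$ this gives

$$D_z^\alpha\big[f(t\pi(z))\big]\Big|_{z=(1,\dots,1)}\cdot\int_Kx^\alpha h(x)\,dx=0,$$

so the first factor vanishes. To compute it, let $E=t\,d/dt$ and $\partial_i=\partial/\partial z_i$. The identities

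$$z_i^a\partial_i^a=\prod_{k=0}^{a-1}(z_i\partial_i-k),\qquad z_i\partial_i\big[v(t\pi(z))\big]=(Ev)(t\pi(z))$$

yield

$$\prod_{i=1}^n\ \prod_{k=0}^{\alpha_i-1}(E-k)\,f=0\qquad\text{on }\mathbb R\setminus\{0\}.\tag{5}$$

(If $\alpha=0$, this reads $f=0$.)

On either half-line, $E$ is differentiation with respect to $\ln|t|$. In that variable, (5) has constant coefficients, and its characteristic roots are nonnegative integers of multiplicity at most $n$. Therefore $f$ has the form (2) on each half-line. By (3), so does $g$, since each differentiation lowers the power of $t$ by one and does not raise the power of $\ln|t|$. ■

*Lemma 2:* Let $k\ge0$ and $h\in L^1(K)$. If

$$\int_K\prod_{i=1}^nS_k(x_i-\theta_i)\,h(x)\,dx=0\qquad\text{for all }\theta\in\mathbb R^n,\tag{6}$$

then $h=0$ a.e.

*Proof:* For $l\ge1$, the function $S_l$ is locally Lipschitz, and $S_l'=lS_{l-1}$ away from $0$. By dominated convergence, we may differentiate (6) $k$ times in each $\theta_i$, which reduces the claim to $k=0$. For $a<b$, the difference $S_0(t-a)-S_0(t-b)$ is a.e. twice the indicator function of $(a,b)$. Taking such a difference in each variable shows that $h$, extended by zero, has integral zero over every box. Hence $h=0$ a.e. ■

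## IV. The Proof of the Theorem

Both directions use the identity

$$\ln|\lambda\pi(x-\theta)|=\ln|\lambda|+\sum_{i=1}^n\ln|x_i-\theta_i|.\tag{7}$$

In particular, every nonnegative integer power of the left side belongs to $L^p(K)$ for every compact $K$.

*Proof of Theorem 1: Necessity:* Let $g$ have the form (2). By (7), each neuron is a linear combination of products

$$\prod_{i=1}^n(x_i-\theta_i)^k(\ln|x_i-\theta_i|)^{j_i},\qquad k\le m,\quad j_1+\dots+j_n\le n-1.$$

In each product some $j_i$ is zero, so the $i$th factor is a polynomial of degree at most $m$. Let $P$ be the Legendre polynomial of degree $m+1$, which is orthogonal on $[-1,1]$ to all such polynomials. Then $h(x)=P(x_1)\cdots P(x_n)$ annihilates $\Sigma(g,[-1,1]^n)$, and $g$ is not an $L^p$SP-function.

*Sufficiency:* Suppose that $g$ is not an $L^p$SP-function. Choose a compact $K$ and a nonzero $h\in L^q(K)$ annihilating $\Sigma(g,K)$. Taking the half-sum and half-difference of the two formulas given by Lemma 1, we may write

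$$g(t)=\sum_{j=0}^{n-1}\sum_{k=0}^m\big(a_{jk}t^k+b_{jk}S_k(t)\big)(\ln|t|)^j,\qquad t\ne0,\tag{8}$$

after changing $g$ on a null set. It remains to show that every $b_{jk}$ is zero. If not, choose $b_{JL}\ne0$ with $J$ as large as possible.

By (7) and (8), *every* neuron now belongs to $L^p(K)$. Thus, for each fixed $\theta\in\mathbb R^n$,

$$\int_Kg(\lambda\pi(x-\theta))\,h(x)\,dx=0\qquad\text{for all }\lambda\ne0.\tag{9}$$

Insert (8) and expand the powers of $\ln|\lambda|+\ln|\pi(x-\theta)|$. Each term is integrable, and the left side of (9) becomes a linear combination of the functions

$$\lambda^k(\ln|\lambda|)^j\qquad\text{and}\qquad S_k(\lambda)(\ln|\lambda|)^j.$$

These functions are linearly independent on $\mathbb R\setminus\{0\}$. Indeed, the first family is independent on each half-line, so a vanishing combination with respective coefficients $A_{jk}$ and $B_{jk}$ satisfies $A_{jk}+B_{jk}=A_{jk}-B_{jk}=0$.

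In particular, the coefficient of $S_L(\lambda)(\ln|\lambda|)^J$ in (9) vanishes. Only the terms of (8) containing $b_{jL}$ with $j\ge J$ contribute to it. By the choice of $J$, we obtain

$$b_{JL}\int_K\prod_{i=1}^nS_L(x_i-\theta_i)\,h(x)\,dx=0.$$

Since $\theta$ was arbitrary, Lemma 2 gives $h=0$, a contradiction. Hence every $b_{jk}$ is zero, and $g$ has the form (2). ■

*Proof of Corollary 2:* If $g$ is a polynomial, the span is finite dimensional and is not dense in $L^p([0,1]^n)$. Suppose that $g$ is not a.e. a polynomial. For $w\ne0$, choose a compact interval $I$ containing $\{w\cdot x:x\in K\}$. The map $u\mapsto u(w\cdot x)$ is bounded from $L^p(I)$ to $L^p(K)$. By Theorem 1 with $n=1$, the closed span therefore contains the constants and every $e^{w\cdot x}$. These functions span a dense subspace by the Stone–Weierstrass theorem. ■

## V. Conclusion

The theorem of Luo and Shen, for all $n\ge1$, $1\le p<\infty$, and $g\in L^p_{loc}(\mathbb R)$, follows from using one annihilating function twice. Neurons whose arguments stay away from zero on $K$ give an Euler equation, which determines the form of $g$ on each half-line. This makes every neuron $p$-integrable on $K$, and the dependence on the scale parameter then forces the two formulas to coincide.
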